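\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Def}[1]{\textbf{Def~#1}}

\begin{document}

\title{Causal Sufficiency and the Difference a Cause Makes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckers defines an actual cause as a contrastively necessary part of a strongly sufficient set. He observes that such a cause may fail to make a difference to its effect under every intervention. This paper asks what difference it does make, and how large that difference is. To find out, I let the variables of a causal model respond to their equations at independent moments, while some other variables fluctuate. Beckers's definition then turns out to be exactly a but-for test: with the cause the effect holds without interruption, and without it the effect keeps failing. Variations of the test characterize Halpern's modified definition and two other definitions of Beckers. The test also gives every cause a positive strength. I show that the least strength of a cause in a binary model with $n$ variables is $2^{-2^{\Theta(n)}}$, even though the experimenter may choose which variables to control, how fast each one responds, and how the noise is biased.
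\end{abstract}

\section{Introduction}

Since \citet{pearl}, most definitions of actual causation in causal models have agreed on one point: a cause makes a difference to its effect, at least once suitable other variables are held fixed. The definitions of \citet{hp} and \citet{halpern15} disagree only about what counts as suitable.

\citet{beckers21} starts elsewhere, from the idea that a cause is a necessary element of a sufficient set. He formalizes this idea in twelve ways and argues that one of them, \Def{2}, is preferable to the rest and to the definitions of Halpern and Pearl. Near the end he notes that \Def{2} is not \emph{strongly counterfactual}. It can call $X=x$ a cause of $Y=y$ although there is no intervention under which $Y$ depends on $X$.

This raises a question that, as far as I know, has not been pursued. What would someone who only watches the effect ever notice about such a cause? \Def{2} tells us that without the cause a certain derivation of the effect would be unavailable. It does not tell us that anything would happen to the effect. Later work does not close this gap. \citet{beckers25} obtains almost the same verdicts from counterfactual dependence, but in simplified models whose equations have been made nondeterministic. \citet{beckers26} gives a related account a counterfactual form, but there the difference lies in what a submodel entails.

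I offer an answer that keeps the equations and gives exactly the verdicts of \Def{2}. Let the variables take time to respond to their parents. Hold some variables at their actual values, and let some others fluctuate. Roughly, $X=x$ causes $Y=y$ according to \Def{2} iff this can be done so that \emph{$Y=y$ never fails while $X=x$, and keeps failing once $X$ is given another value}. The speeds of the variables are irrelevant to this equivalence. Nor does the test mention subnetworks, the least familiar ingredient of \Def{2}: the clause about them is a consequence of the dynamics.

So a cause does make an observable difference, and we can ask how large it is. This is the harder question. In a binary model with $n$ variables, removing a cause always makes the effect fail for at least a doubly exponentially small fraction of the time in some test. I construct causes for which no experiment does better than doubly exponentially small, whatever rates and biases it uses. To expose them the background has to change exponentially many times, whereas a strongly counterfactual definition allows it to be set just once.

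Sections \ref{sec:sem} and \ref{sec:defs} recall causal models and the definitions at issue. Section \ref{sec:time} introduces experiments and characterizes strong sufficiency, and Section \ref{sec:cause} does the same for causation. Section \ref{sec:size} determines how large and how small the difference can be. All proofs are collected in the Appendix.

\section{Structural Equations Modeling}\label{sec:sem}

I use the framework of \citet{halpern16}. A causal model $M$ has exogenous variables and a set $\V$ of $n$ endogenous variables. Each $V\in\V$ has a finite range $\R(V)$ with at least two elements, and an equation that gives its value in terms of other variables. The model is \emph{binary} if all these ranges are $\{0,1\}$. A \emph{context} $\vec u$ is a setting of the exogenous variables, and a \emph{state} is a setting of $\V$.

The context is fixed throughout, so I write $F_V(s)$ for the value that the equation for $V$ prescribes in state $s$. The \emph{parents} of $V$ are the endogenous variables on which $F_V$ depends, and a \emph{root} is a variable without parents. Models are recursive: $\V$ comes with an order in which parents precede their children. The words ``earlier'' and ``later'', applied to variables, refer to this order.

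The equations have a unique solution, the \emph{actual state}. Actual values are marked with a star. The \emph{intervention} $\vec X\gets\vec x$ replaces the equations for $\vec X$ by the constants $\vec x$, and $[\vec X\gets\vec x]\varphi$ says that $\varphi$ holds in the solution of the resulting equations in context $\vec u$.

\section{Beckers's Definitions}\label{sec:defs}

The definitions in this section are from \citet{beckers21}.\footnote{I use the versions of sufficiency that are relative to the actual context, and drop the qualifier ``actually''. Beckers shows that, under his convention on exogenous variables, quantifying over all contexts does not change \Def{2}, \Def{3}, or \Def{8}.}

\begin{definition}
Let $\vec H$ and $\vec N$ be disjoint, let $Y\in\vec N$, and let $\vec T=\V-(\vec H\cup\vec N)$. The setting $\vec H=\vec h$ is \emph{strongly sufficient for $Y=y$ along the network $\vec N$} if there is a setting $\vec n$ that gives $Y$ the value $y$ such that $[\vec H\gets\vec h,\vec T\gets\vec t\,]\,\vec N=\vec n$ for all $\vec t$.
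\end{definition}

Each definition of causation says that $\vec X=\vec x$ causes $Y=y$, where $Y\notin\vec X$, if both are actual (AC1), a condition AC2 holds, and no proper subset of $\vec X$ satisfies that condition (AC3). A \emph{contrast} $\vec x'$ is a setting that differs from $\vec x$ in every coordinate.

\begin{definition}[\Def{2}]
There are disjoint sets $\vec W,\vec N\subseteq\V-\vec X$ and a contrast $\vec x'$ such that:
\begin{description}
\item[{\rm AC2(a).}] $(\vec X=\vec x',\vec W=\vec w^*)$ is not strongly sufficient for $Y=y$ along any subset of $\vec N$.
\item[{\rm AC2(b).}] $(\vec X=\vec x,\vec W=\vec w^*)$ is strongly sufficient for $Y=y$ along $\vec N$.
\end{description}
\end{definition}

Three relatives will also concern us. \Def{3} adds the requirement that $\vec N=\{Y\}$. \Def{8} omits $\vec X=\vec x'$ from AC2(a), so that it is $\vec W=\vec w^*$ alone that must not suffice. The condition AC2 of \textbf{Modified HP} \citep{halpern15} is that $[\vec X\gets\vec x',\vec W\gets\vec w^*]\,Y\neq y$ for some $\vec W\subseteq\V-\vec X$ and some contrast $\vec x'$.

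Beckers's example of a cause that makes no difference uses a four-valued variable. Here is a binary one.

\begin{example}\label{lamp}
A lamp is on if its manual override is engaged or it is dark outside: $L=X\lor D$. The room is lit if the lamp is on or it is not dark: $Y=L\lor\lnot D$. The context gives $X=D=1$. Then $X=1$ is strongly sufficient for $Y=1$ along $\{L,Y\}$, and $X=0$ is not so along any subset. So $X=1$ causes $Y=1$ according to \Def{2}. Yet no intervention makes $Y$ depend on $X$. One that includes $L$ or $Y$ cuts $X$ off, and under any other we have $Y=X\lor D\lor\lnot D=1$.
\end{example}

Someone sitting in this room would nevertheless know what the override is good for. Without it, each time darkness falls there is a moment before the lamp comes on. We will see that every cause in the sense of \Def{2} makes a difference of this kind.

\section{Sufficiency in Time}\label{sec:time}

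\subsection{Experiments}

It is a familiar thought that structural equations describe the points at which a process comes to rest \citep{iwasaki}. I take this literally. A variable that satisfies its equation stays where it is, and one that violates its equation sooner or later moves.

\begin{definition}\label{def:exp}
An \emph{experiment} partitions $\V$ into \emph{held} variables $\vec H$, \emph{responsive} variables $\vec N$, and \emph{noisy} variables $\vec C$, with $Y\in\vec N$. The held variables stay at specified values $\vec h$. Every other variable has its own Poisson clock, of any positive rate. When the clock of $V$ rings in state $s$, the following happens.
\begin{itemize}
\item If $V$ is noisy, its value is drawn afresh from a fixed distribution with full support on $\R(V)$.
\item If $V$ is responsive and has the value $F_V(s)$, it keeps that value.
\item If $V$ is responsive and does not have the value $F_V(s)$, it moves to another value, each of which has some specified positive probability.
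\end{itemize}
All clocks and draws are independent. A \emph{step} is a change of one variable that these rules allow.
\end{definition}

For a binary variable the last two clauses simply say that $V$ takes the value $F_V(s)$. A variable with more values may pass through a wrong one on its way, with as small a probability as we like. I return to this in Section \ref{sec:analysis}.\footnote{An experiment is a continuous time Bayesian network in the sense of \citet{nodelman}. \citet{gladyshev} also run structural equations in time, but update all variables at once. For that dynamics Theorem \ref{thm:suf} fails: if $A=D$, $B=D$, and $Y=(A\leftrightarrow B)$, then $Y$ settles at $1$ however $D$ varies. \citet{bv} add the actual timing of events to a causal model. No such information is used here.}

An experiment is a finite Markov chain on the states with $\vec H=\vec h$. It has a unique stationary distribution (Lemma \ref{lem:long}). So the long-run fraction of time during which $Y\neq y$ is almost surely a constant that does not depend on the initial state. I call this constant the \emph{risk}.

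\subsection{Strong Sufficiency as Sustenance}

Pearl's notion of \emph{sustenance} asks that the effect hold for every setting of some background variables \citep[Ch.~10]{pearl}. Beckers points out that this condition is weaker than strong sufficiency, and sets it aside. The gap between them disappears once the effect also has to survive the passage from one setting to the next.

\begin{theorem}\label{thm:suf}
An experiment has risk $0$ iff $\vec H=\vec h$ is strongly sufficient for $Y=y$ along some subset of $\vec N$. In that case, if $\vec h=\vec h^*$ and the experiment starts in the actual state, then $Y=y$ at all times.
\end{theorem}

The proof shows that both sides are decided by propagating known values through the equations, with the noisy variables treated as unknown. Such propagation is used in causal semantics by \citet{schulz}, and much earlier by \citet{eichelberger} to detect hazards in circuits. The closest result I know is that of \citet{bs}, who show that it exactly describes the response of a circuit to one change of its inputs, provided that a delay is inserted in every wire (see also \citealp{mendler}). We cannot insert variables, since that can alter what causes what. Theorem \ref{thm:suf} relies on repeated changes instead, and Section \ref{sec:size} shows how many it may take.

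\subsection{The Sufficiency Clause of Updated HP}

The \textbf{Updated HP} definition \citep{hp} uses a partition $(\vec Z,\vec W)$ of $\V$, with $\vec X$ and $Y$ in $\vec Z$, and a setting $\vec w$ that need not be actual. Its clause AC2(b) demands that $Y=y$ under $\vec X\gets\vec x$, whichever members of $\vec W$ are set to their values in $\vec w$ and whichever members of $\vec Z$ are set to their actual values. Beckers objects that this clause does not identify any actual sufficient set. It does, however, if the interventions may be made one after another.

Let $\vec X=\vec x$ and $Y=y$ be actual. Start in the actual state, hold $\vec X$, and let all other variables be responsive. In addition, allow a member of $\vec W$ to be momentarily set to its value in $\vec w$ at any point, and a member of $\vec Z$ to its actual value. Say that the clause holds \emph{in time} if $Y=y$ in every state that can be reached.

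\begin{proposition}\label{pro:hp}
The clause AC2(b) of \textbf{Updated HP} holds in time iff $\vec X=\vec x$ is strongly sufficient for $Y=y$ along a network that contains no variable to which $\vec w$ gives a non-actual value.
\end{proposition}

\section{Characterizing Causation using Experiments}\label{sec:cause}

\subsection{A Family of Tests}

A \emph{test} of $\vec X$ specifies everything about an experiment except the treatment of $\vec X$, and holds variables only at their actual values. It thus partitions $\V-\vec X$ into held variables $\vec W$, responsive variables $\vec N$, and noisy variables $\vec C$. Given a test, I write $\rho(\vec x)$ and $\rho(\vec x')$ for the risk when $\vec X$ is held at $\vec x$ or at $\vec x'$, and $\rho(\sim)$ for the risk when the members of $\vec X$ are noisy. By Theorem \ref{thm:suf}, whether these numbers vanish does not depend on any rates or distributions.

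\begin{theorem}\label{thm:cause}
Let $\vec X=\vec x$ and $Y=y$ be actual. The condition AC2 holds
\begin{itemize}
\item for \Def{2} iff $\rho(\vec x)=0<\rho(\vec x')$ for some contrast and some test;
\item for \Def{3} iff this is so for a test in which only $Y$ is responsive;
\item for \textbf{Modified HP} iff this is so for a test without noisy variables;
\item for \Def{8} iff $\rho(\vec x)=0<\rho(\sim)$ for some test.
\end{itemize}
\end{theorem}

A cause in the sense of \Def{2} is therefore a minimal actual setting but for which, in some test, the effect would not persist. In Example \ref{lamp}, let $D$ be a fair coin, let $L$ and $Y$ be responsive, and let all rates be equal. Then $\rho(1)=0$ and $\rho(0)=1/8$.

\subsection{Analysis}\label{sec:analysis}

Theorem \ref{thm:cause} reduces the disagreement between \Def{2} and \textbf{Modified HP} to a single issue, namely whether the background may fluctuate. It also answers a question that Beckers leaves open in a footnote, whether \Def{8} relies on counterfactuals. It does, and the alternative with which it compares the cause is that $\vec X$ keeps changing. Two of the examples by which he selects \Def{2} now receive simple explanations.

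\begin{example}
A switch $F$ selects one of two tracks, $T=F$, and the train arrives iff $T\neq2$, where $T=2$ means that it is on neither track. If $T$ is responsive, both positions of the switch give risk $0$. A switch that is thrown back and forth does not, since $T$ may pass through $2$. This is why \Def{8} counts the position of the switch as a cause of the arrival and \Def{2} does not.
\end{example}

\begin{example}
Suzy and Billy both throw at a bottle and Suzy hits it: $SH=ST$, $BH=BT\land\lnot SH$, and $BS=SH\lor BH$. Billy's throw yields $BS=1$ for each constant value of $ST$, which leads Beckers's \Def{4} to call it a cause. But it does not sustain $BS=1$ when $ST$ is noisy. Starting from the actual state, $ST$, $SH$, and $BS$ can drop to $0$ in turn before $BH$ responds.
\end{example}

Real bottles do not unshatter, of course. For one-off events an experiment is a thought experiment about the equations, as is holding $BH$ at $0$ while Suzy does not throw.

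For variables with more than two values, Definition \ref{def:exp} contains a real assumption. The next result says what happens without it.

\begin{proposition}\label{pro:direct}
Suppose that a responsive variable always moves straight to $F_V(s)$. Let $B_V$ consist of the held value if $V$ is held, of all values if $V$ is noisy, and of the values that $F_V$ takes when each parent $P$ ranges over $B_P$ if $V$ is responsive. Then the risk is $0$ iff $B_Y=\{y\}$.
\end{proposition}

This dynamics corresponds to networks that carry sets of values, and it gives different verdicts. In Beckers's four-valued example \citep[Sec.~7.3]{beckers21}, removing the cause lets an intermediate variable alternate between two values, both of which yield the effect. The effect is then at risk only if that variable can stray on its way from one to the other. By demanding that the network keep a single setting, \Def{2} in effect assumes that it can. From here on all models are binary, so the issue does not arise.

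\section{The Strength of a Cause}\label{sec:size}

\begin{definition}
The \emph{strength} of a \Def{2} cause $\vec X=\vec x$ of $Y=y$ in a binary model is the supremum of $\rho(\vec x')$ over all tests with $\rho(\vec x)=0$.
\end{definition}

The supremum ranges over partitions, rates, and distributions. By Theorem \ref{thm:cause} every cause has positive strength.

\subsection{Strong Causes}

The top of the scale is occupied by the causes for which a constant background is enough.

\begin{proposition}\label{pro:one}
A cause has strength $1$ if there are a test with $\rho(\vec x)=0$ and a setting $\vec c$ of its noisy variables such that $[\vec X\gets\vec x',\vec W\gets\vec w^*,\vec C\gets\vec c\,]\,Y\neq y$. Otherwise its strength is at most $1-2^{-2^n}$.
\end{proposition}

For the remaining causes there is a guarantee that needs no tuning. Call an experiment \emph{uniform} if all rates are $1$ and all draws are fair coins.

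\begin{theorem}\label{thm:lower}
If a uniform experiment on a binary model has positive risk, that risk is at least $(4n)^{-2^{n+1}}$. If every $F_V$ is a constant, a literal, or a conjunction or disjunction of two literals, it is at least $(4n)^{-3n^2}$.
\end{theorem}

\subsection{Faint Causes}

One might expect the first of these bounds to be far from the truth about strength. There are only $2^n$ states, and a well-chosen test could favour the useful steps by making some variables much faster than others. In fact the bound has the right form.

\begin{example}\label{tower}
Fix $k\geq1$. Besides $X$ and $Y$ there are \emph{levels} $0,\dots,k$. Level $\ell$ is a three by three array of variables $Z^\ell_{ij}$. It \emph{shows $i$} if the three variables in row $i$ are $1$ and the other six are $0$. Let $D^\ell_i$ be the formula that says so, and let $A^\ell$ be the disjunction of the nine variables. The roots are $X$ and level $0$. The other equations are
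\begin{align*}
Z^1_{ij}&=D^0_j\land\lnot X,\\
Z^\ell_{ij}&=D^{\ell-1}_j\lor(X\land A^{\ell-1})\qquad(2\leq\ell\leq k),\\
Y&=D^k_1\lor(X\land A^k).
\end{align*}
The context sets $X$ to $1$ and all of level $0$ to $0$. So every variable other than $X$ is actually $0$.
\end{example}

\begin{theorem}\label{thm:faint}
Example \ref{tower} has $9k+11$ variables, each with at most ten parents, and $X=1$ causes $Y=0$ according to \Def{2}. Moreover:
\begin{enumerate}
\item[(a)] Every test satisfies $\rho(0)-\rho(1)\leq2^{-2^k}$. This remains true if variables may be held at non-actual values.
\item[(b)] Take any test with $\rho(1)=0<\rho(0)$, start in the actual state, and switch $X$ to $0$. Every sequence of steps that leads to $Y=1$ contains at least $2^k$ changes of noisy variables.
\end{enumerate}
\end{theorem}

Two ideas are at work. When $X=0$, a level can pass from showing one number to showing another only if the level below shows all three numbers in the meantime. So the number of changes required doubles at each level.\footnote{Exponentially long plans are well known in planning with acyclic causal graphs \citep{jb}. There a variable can be unable to move in either direction, whereas a binary structural equation always permits one of the two. Also, long runs do not by themselves make a state rare for every choice of rates, which is what part (a) asserts.} The terms $X\land A^\ell$ rule out shortcuts. Whatever we gain by disturbing a higher level when $X=0$, we lose by creating at least as much risk when $X=1$. Note that part (a) does not assume $\rho(1)=0$.

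Theorems \ref{thm:cause}, \ref{thm:lower}, and \ref{thm:faint} together answer our second question.

\begin{corollary}
Let $\sigma_n$ be the least strength of a \Def{2} cause in a binary model with at most $n$ endogenous variables. For $n\geq20$,
\[
(4n)^{-2^{n+1}}\;\leq\;\sigma_n\;\leq\;2^{-2^{\lfloor(n-11)/9\rfloor}}.
\]
In particular $\sigma_n=2^{-2^{\Theta(n)}}$.
\end{corollary}

\section{Conclusion}

Beckers arrived at \Def{2} by formalizing sufficiency and comparing verdicts on examples. I have shown that the same definition results from asking, in a fluctuating environment, whether the effect would have persisted but for the cause. This gives the definition a justification that is independent of the examples, and it gives its networks an observable meaning.

It also shows what one accepts in adopting it. The difference that a cause makes is the difference between never failing and sometimes failing, and ``sometimes'' can be extremely rare. Example \ref{tower} with $k=10$ has $101$ variables and a cause that lowers the risk by at most $2^{-1024}$ in every test. By contrast, a setting that satisfies AC2 of \textbf{Modified HP} takes the risk from $1$ to $0$. Whoever wants a notion between the two can impose a threshold on strength.

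\appendix
\section{Appendix}

\subsection*{Sufficiency in Time}

Fix an experiment. Going through the variables in order, we declare some of them \emph{forced}. A held variable is forced to its held value. A noisy variable is unforced. A responsive variable $V$ is forced to $v$ if $F_V(s)=v$ for every state $s$ in which the earlier forced variables have their forced values, and is unforced if there is no such $v$.

Let $B$ be the set of states in which all forced variables have their forced values. It is a product $\prod_VB_V$, where $B_V$ is a singleton if $V$ is forced and is $\R(V)$ otherwise. A responsive $V$ is forced iff $F_V$ is constant on $B$. If $\vec h=\vec h^*$, then by induction all forced values are actual, so the actual state lies in $B$.

\begin{lemma}\label{lem:force}
$Y$ is forced to $y$ iff $\vec H=\vec h$ is strongly sufficient for $Y=y$ along some $\vec S\subseteq\vec N$.
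\end{lemma}

\begin{proof}
Suppose $Y$ is forced to $y$. Let $\vec S$ consist of the forced responsive variables, let $\vec s$ be their forced values, and let $\vec T=\V-(\vec H\cup\vec S)$. Under any intervention $\vec H\gets\vec h,\vec T\gets\vec t$, induction along the order shows that every member of $\vec S$ takes its forced value.

Conversely, let $\vec S=\vec s$ establish strong sufficiency, and define $\vec T$ in the same way. We show by induction that each $V\in\vec S$ is forced to its value $s_V$. Let $z$ be a state in which the forced variables before $V$ have their forced values, and let $\vec t$ be its restriction to $\vec T$. The solution under $\vec H\gets\vec h,\vec T\gets\vec t$ is $(\vec h,\vec s,\vec t\,)$. By the induction hypothesis it agrees with $z$ on all variables before $V$. Hence $F_V(z)=F_V(\vec h,\vec s,\vec t\,)=s_V$.
\end{proof}

The next lemma is a standard argument from planning \citep{williams,helmert}. I state it for an arbitrary collection of permitted steps, since it is used three times. A \emph{move} of $V$ is a sequence of permitted steps that change only $V$.

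\begin{lemma}\label{lem:box}
Let $B=\prod_VB_V$ be any product set of states. Suppose that for every $V$ and all distinct $a,b\in B_V$ there is a setting $p$ of the earlier variables, each within its factor of $B$, such that $V$ can be moved from $a$ to $b$ in every state of $B$ that agrees with $p$ and has $V=a$. Then every state of $B$ can be reached from every other in at most $2^n-1$ moves.
\end{lemma}

\begin{proof}
We show by induction on $j$ that, within $B$, the first $j$ variables can be given any desired values in at most $2^j-1$ moves without touching the later ones. This is trivial for $j=0$. If the $j$th variable has to change, first bring the earlier variables to the appropriate $p$ and move it. Then bring the earlier variables to their desired values. This takes at most $2(2^{j-1}-1)+1$ moves.
\end{proof}

\begin{lemma}\label{lem:long}
No step of the experiment leaves $B$. From any state, $B$ can be reached in at most $n$ steps. Any state of $B$ can be reached from any other in at most $2^n-1$ steps. Consequently there is a unique stationary distribution, and its support is $B$.
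\end{lemma}

\begin{proof}
In a state of $B$ every forced responsive variable satisfies its equation, so no forced variable can change. To reach $B$, treat the forced responsive variables in order. When its turn comes, each of them either has its forced value already, or violates its equation and can step to that value.

For the third claim we apply Lemma \ref{lem:box} with moves of one step. A noisy variable can always step from $a$ to $b$. If $V$ is responsive and unforced, $F_V$ is not constant on $B$, so some $p$ makes $F_V\neq a$. Then $V$ can step from $a$ to $b$.

So $B$ is the only closed communicating class of a finite Markov chain, which gives the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:suf}}]
The risk is the stationary probability of $Y\neq y$. By Lemma \ref{lem:long} it is $0$ iff $Y=y$ throughout $B$, that is, iff $Y$ is forced to $y$. Now apply Lemma \ref{lem:force}. If $\vec h=\vec h^*$, the actual state lies in $B$, and no step leaves $B$.
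\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:hp}}]
Let $\vec C$ consist of the variables to which $\vec w$ gives a non-actual value. Define $B$ from the experiment in which $\vec X$ is held at $\vec x$, $\vec C$ is noisy, and the rest is responsive. The actual state lies in $B$. By Lemma \ref{lem:force} it suffices to show that the states reachable by the steps of the proposition are exactly those of $B$.

These steps do not leave $B$. A forced variable outside $\vec X$ satisfies its equation there, and since it is not in $\vec C$ it can only be set to its actual value.

For the converse we check the hypothesis of Lemma \ref{lem:box}. Unforced variables outside $\vec C$ are handled as in Lemma \ref{lem:long}. For $V\in\vec C$, let $p$ consist of actual values, so that $F_V=v^*$. If $a\neq v^*$, then $V$ violates its equation and can step to $b$. If $a=v^*$, first set $V$ to its value in $\vec w$, which is not $v^*$, and then step to $b$ if necessary.
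\end{proof}

\subsection*{Characterizing Causation using Experiments}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cause}}]
Suppose $\vec W,\vec N,\vec x'$ satisfy AC2 of \Def{2}. Take the test that holds $\vec W$, makes $\vec N$ responsive, and makes the rest of $\V-\vec X$ noisy. By Theorem \ref{thm:suf}, AC2(b) gives $\rho(\vec x)=0$ and AC2(a) gives $\rho(\vec x')>0$.

Conversely, suppose a test has $\rho(\vec x)=0<\rho(\vec x')$. By Theorem \ref{thm:suf}, $(\vec X=\vec x,\vec W=\vec w^*)$ is strongly sufficient along some $\vec S\subseteq\vec N$. Also $(\vec X=\vec x',\vec W=\vec w^*)$ is not strongly sufficient along any subset of $\vec N$, and so not along any subset of $\vec S$. Thus AC2 holds with network $\vec S$.

The same argument with $\vec N=\{Y\}$ gives the claim for \Def{3}. It also gives the claim for \Def{8}, because when $\vec X$ is noisy the held setting is just $\vec W=\vec w^*$.

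Finally, without noisy variables every variable is forced, and $B$ consists of the solution under the intervention on the held variables. So $\rho(\vec x)=0$ automatically, and $\rho(\vec x')$ is $1$ or $0$ according as $[\vec X\gets\vec x',\vec W\gets\vec w^*]\,Y\neq y$ holds or not. Since that formula can only hold when $Y\notin\vec W$, this gives the claim for \textbf{Modified HP}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pro:direct}}]
Let $B$ now be the product of the sets in the proposition. No step leaves $B$, and $B$ is reached by updating the responsive variables in order. Lemma \ref{lem:box} applies, because for responsive $V$ each $b\in B_V$ is the value of $F_V$ at some admissible $p$. So $B$ is again the support of the unique stationary distribution.
\end{proof}

\subsection*{The Strength of a Cause}

For binary models we use the following construction of the stationary process. Let the clocks run over the whole real line, and attach an independent draw to each ring of a noisy variable. Let $\tau_V(t)$ be the last ring of $V$ at or before $t$. Define $V(t)$ by recursion along the order. It is the held value if $V$ is held, the draw at $\tau_V(t)$ if $V$ is noisy, and the value of $F_V$ on the parents' values at time $\tau_V(t)$ if $V$ is responsive. This process is stationary and obeys Definition \ref{def:exp}. So the risk is $\Pr(Y(0)\neq y)$.

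\begin{proof}[\textbf{Proof of Proposition \ref{pro:one}}]
Take a test with $\rho(\vec x)=0$, hold $\vec X$ at $\vec x'$, and condition on the clocks. Unfolding the recursion expresses $Y(0)$ as a function of certain draws, at most one for each directed path that ends in $Y$. A path is determined by its set of variables, so at most $2^n$ draws are used. If all of them agree with a setting $\vec c$, then $Y(0)$ is the value of $Y$ under $\vec X\gets\vec x',\vec W\gets\vec w^*,\vec C\gets\vec c$.

If that value differs from $y$ for some $\vec c$, let each draw agree with $\vec c$ with probability $1-\varepsilon$. Then $\rho(\vec x)$ is still $0$, and $\rho(\vec x')\geq(1-\varepsilon)^{2^n}$, which tends to $1$. If the value is $y$ for all $\vec c$, let $\vec c$ give each noisy variable a most probable value. This yields $1-\rho(\vec x')\geq2^{-2^n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
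A uniform experiment has the same stationary distribution as the discrete chain that repeatedly picks one of the $n$ variables at random and lets its clock ring, doing nothing if it is held. In that chain each step has probability at least $1/(2n)$. Suppose that from every state some state with $Y\neq y$ can be reached within $L$ steps. Then the stationary chain has $Y\neq y$ at one of the times $0,\dots,L$ with probability at least $(2n)^{-L}$. By the union bound, the risk is at least $(2n)^{-L}/(L+1)\geq(4n)^{-L}$. If the risk is positive, Lemma \ref{lem:long} lets us take $L=2^{n+1}$.

For the second claim we show that $L=3n^2$ will do. First reach $B$ in at most $n$ steps. If $Y$ is forced, its forced value is not $y$ and we are done. Otherwise let $V_1,\dots,V_f$ be the unforced variables in order. On $B$, the equation of a responsive $V_i$ reduces to a literal, or to a conjunction or disjunction of literals of two distinct earlier unforced variables.

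We choose angles $\alpha_1,\dots,\alpha_f$, distinct modulo $\pi$. For an angle $\theta$, let $s(\theta)\in B$ be the state in which $V_i=1$ iff $\theta$ lies in the half circle $[\alpha_i,\alpha_i+\pi)$. For noisy $V_i$ the choice is otherwise arbitrary. For responsive $V_i$, each of its one or two literals is true on a half circle that has already been chosen. Two half circles with different endpoints share an open arc, so we can choose $\alpha_i$ in an open arc on which all these literals are true. At $\alpha_i+\pi$ they are then all false. Hence $F_{V_i}(s(\alpha_i))=1$ and $F_{V_i}(s(\alpha_i+\pi))=0$.

Choose $\theta_0$, distinct from all these endpoints, such that $Y\neq y$ in $s(\theta_0)$. Let $\theta$ go round the circle $f$ times from $\theta_0$. Whenever it passes $\alpha_i$ or $\alpha_i+\pi$, update $V_i$, using its equation if it is responsive and its value in $s(\theta)$ if it is noisy. By induction, from the end of round $i$ onwards $V_1,\dots,V_i$ agree with $s(\theta)$. So we arrive at $s(\theta_0)$, after at most $n+2f^2\leq3n^2$ steps in all.
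\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:faint}}]
The counts are immediate. To see that $X=1$ is a cause, make level $0$ noisy, and make $Y$ and all other levels responsive. If $X$ is held at $1$, level $1$ is forced to $0$, and then so are the higher levels and $Y$. If $X$ is held at $0$, every responsive variable has an equation of the form $D^\ell_j$, and by induction none of them is forced. So $\rho(1)=0<\rho(0)$, and AC2 holds by Theorem \ref{thm:cause}. AC3 holds because the empty set cannot satisfy both AC2(a) and AC2(b).

Now consider any test, with arbitrary held values. Call $Z^\ell_{ij}$ \emph{critical} if $1\leq\ell<k$, or if $\ell=k$ and $i=1$. Write $\tau^\ell_{ij}$ for the function $\tau_V$ of $V=Z^\ell_{ij}$.

A \emph{demand} on level $\ell$ is a pair $(t,i)$ of a time and a label $i\in\{1,2,3\}$. It is \emph{met} if level $\ell$ shows $i$ at time $t$. Let $\Delta_k=\{(\tau_Y(0),1)\}$. Going down from $\ell=k$ to $\ell=1$, for as long as the critical variables of level $\ell$ are responsive, define
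\[
\Delta_{\ell-1}=\bigl\{(\tau^\ell_{ij}(t),j):(t,i)\in\Delta_\ell,\ j=1,2,3\bigr\}.
\]
The set $\Delta_\ell$ is determined by the clocks of $Y$ and of the critical variables above level $\ell$. For $\ell<k$ it contains all three labels.

\medskip\noindent\emph{Claim 1. If $X$ is held at $0$ and $Y(0)=1$, all these demands are met.}

For $\Delta_k$ this follows from the equation for $Y$. If $(t,i)\in\Delta_\ell$ is met, then $Z^\ell_{ij}(t)=1$ for each $j$. So $D^{\ell-1}_j$ held at time $\tau^\ell_{ij}(t)$. This proves the claim.

\medskip\noindent\emph{Case 1: some critical variable is not responsive.} Choose such a variable $V=Z^\ell_{ij}$ with $\ell$ maximal. Its trajectory is stationary, is independent of the clocks of all other variables, and does not depend on $X$. Let $p=\Pr(V(0)=1)$.

The set $\Delta_\ell$ is defined and contains a demand with label $i$. Let $t$ be the earliest time of such a demand. Since $t$ is independent of the trajectory of $V$, Claim 1 gives $\rho(0)\leq\Pr(V(t)=1)=p$.

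Now hold $X$ at $1$. The variables $Z^{\ell+1}_{11},\dots,Z^k_{11},Y$ are responsive, and each of their equations gives $1$ whenever some variable on the level below is $1$. Put
\[
t'=\tau^{\ell+1}_{11}\bigl(\cdots\tau^k_{11}(\tau_Y(0))\cdots\bigr),
\]
which is to be read as $\tau_Y(0)$ if $\ell=k$. Then $V(t')=1$ implies $Y(0)=1$. Since $t'$ is also independent of the trajectory of $V$, we get $\rho(1)\geq p\geq\rho(0)$.

\medskip\noindent\emph{Case 2: all critical variables are responsive.} Then $\Delta_k,\dots,\Delta_0$ are all defined. A \emph{chain of length $r$} is a sequence of demands $(t_0,i_0),\dots,(t_r,i_r)$ with increasing times in which consecutive labels differ.

\medskip\noindent\emph{Claim 2. If all demands are met, then for each $\ell<k$ the set $\Delta_\ell$ contains a chain of length $2^{k-\ell}$.}

A level cannot show two numbers at once, so demands on it with different labels have different times. The three demands in $\Delta_{k-1}$ therefore form a chain of length $2$. Suppose $\ell\geq1$ and $\Delta_\ell$ contains a chain of length $r$. For each $m\in\{1,\dots,r\}$ and each $j$, the variable $Z^\ell_{i_mj}$ is $0$ at $t_{m-1}$ and $1$ at $t_m$. Hence $\tau^\ell_{i_mj}(t_m)\in(t_{m-1},t_m]$. So $\Delta_{\ell-1}$ has three demands with distinct labels in each of $r$ disjoint intervals. When these $3r$ demands are listed in order of time, the label changes at least $2r$ times. Deleting consecutive repetitions leaves a chain of length at least $2r$. This proves the claim.

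\medskip
Hold $X$ at $0$, let $r=2^k$, and condition on all clocks. This fixes $\Delta_0$ and leaves the draws independent. If $\Delta_0$ contains no chain of length $r$, then $Y(0)=1$ is impossible by the two claims. Otherwise fix one such chain. By Claim 1 it suffices to bound the probability that its demands are met.

If they are, then for each $m\in\{1,\dots,r-1\}$ the root $Z^0_{i_m1}$ has the values $0,1,0$ at the times $t_{m-1},t_m,t_{m+1}$. Held and responsive roots are constant, so this root must be noisy, and its clock must ring in both $(t_{m-1},t_m]$ and $(t_m,t_{m+1}]$. If either requirement fails, the probability is $0$. Otherwise its last draw in the first interval must be $1$, and its last draw in the second must be $0$. This has probability $q(1-q)\leq1/4$, where $q$ is the probability that this root draws a $1$.

The $2(r-1)$ draws involved are distinct, because two that lie in the same interval $(t_{m-1},t_m]$ belong to the different rows $i_{m-1}$ and $i_m$. So the conditional probability of $Y(0)=1$ is at most $4^{-(r-1)}\leq2^{-r}$. Averaging over the clocks gives $\rho(0)\leq2^{-2^k}$. Together with Case 1 this proves (a).

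For (b), note that $\rho(1)<\rho(0)$ puts us in Case 2. Take a sequence of steps that ends with $Y=1$, and number the steps by consecutive integers ending at $0$. Let $V(t)$ be the value of $V$ after step $t$, and let $\tau_V(t)$ be the last step up to $t$ at which $V$ changed. All variables start at $0$. So if $V$ is responsive and $V(t)=1$, then $\tau_V(t)$ exists and the equation for $V$ gave $1$ at that step. It follows as in Claim 1 that the sets $\Delta_\ell$ are defined and that their demands are met. Claim 2 then applies unchanged, and shows that level $0$ changes at least $2^k$ times. Its held and responsive variables stay at $0$, so these are changes of noisy variables.
\end{proof}

\end{document}
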